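# A STRONGLY CONVERGENT PROJECTION METHOD FOR NON-LIPSCHITZ VARIATIONAL INEQUALITIES WITH CORRUPTED OR NOISY OPERATOR VALUES IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with a continuous operator in a reflexive Banach space. We assume either that the dual problem is solvable, or that the operator is quasimonotone and the feasible set is bounded. We give a projection method without linesearch that converges strongly to a solution even when infinitely many operator values are arbitrarily wrong. It suffices that every point has a neighbourhood in which only finitely many evaluations miss a prescribed tolerance, which may tend to zero arbitrarily slowly. With repeated evaluations, the method withstands corruptions of upper density below $1/2$. In separable spaces it converges almost surely from independent unbiased samples, provided that a prescribed superlinear moment of the noise is locally bounded. No bound on this moment has to be known. Examples show that no method can allow density $1/2$, merely integrable noise, or noise that is only pointwise bounded.

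**Keywords.** Quasimonotone variational inequalities; Non-Lipschitz operators; Corrupted evaluations; Heavy-tailed noise; Strong convergence.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with dual $E^*$, the set $C\subset E$ is nonempty, closed and convex, and $A:C\to E^*$ is a mapping. The variational inequality problem (VIP) asks for $z\in C$ with
$$\langle y-z,Az\rangle\ge 0,\quad\forall y\in C. \tag{1.1}$$
Its dual, or Minty, problem asks for $p\in C$ with
$$\langle y-p,Ay\rangle\ge 0,\quad\forall y\in C. \tag{1.2}$$
We write $VI(C,A)$ and $VI(C,A)^d$ for the two solution sets. The second is closed and convex, and it is contained in the first when $A$ is continuous. The mapping $A$ is *quasimonotone* on a set if, for all $x,y$ in that set,
$$\langle x-y,Ay\rangle>0\ \Longrightarrow\ \langle x-y,Ax\rangle\ge0 .$$

For Lipschitz quasimonotone operators in Hilbert spaces, Liu and Yang [1] proved weak convergence of a Tseng-type method, and Alakoya et al. [2] obtained strongly convergent variants. Mewomo, Alakoya, Yao and Akinyemi [3] proposed the following Banach space scheme. Here $J$ is the normalized duality mapping, $\Pi_C$ is the generalized projection, $q_n\to q$, and $\lambda_n$ is self-adaptive.

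**Algorithm 1.1.**
$$\begin{cases}w_n=J^{-1}(Jx_n+\theta_n(Jx_{n-1}-Jx_n)),\\ y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\ x_{n+1}=J^{-1}\big(\alpha_nJq_n+(1-\alpha_n)(Jy_n-\lambda_n(Ay_n-Aw_n))\big).\end{cases}$$

Their main theorem [3, Theorem 4.1] states that $x_n\to\Pi_{VI(C,A)^d}(q)$ for suitable parameters under these conditions:

- (D1) $E$ is 2-uniformly convex and uniformly smooth.
- (D2) $VI(C,A)^d\neq\emptyset$.
- (D3) $A$ is defined, uniformly continuous and quasimonotone on $E$.
- (D4) $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$.
- (D5) $A$ has no zero in $C$.

**Remark 1.1.** The lower bound on $\lambda_n$ in [3, Lemma 4.1] uses the estimate $\|Ax-Ay\|\le M\|x-y\|+\varepsilon$, with $\varepsilon$ proportional to $\|w_n-y_n\|$ and $M$ independent of $n$. Uniform continuity does not justify this, because $M$ depends on $\varepsilon$. We use no result of [3].

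A second line of work stores all the half-spaces supplied by (1.2), in the manner of the shrinking projection method [4]. Ye and He [5] and Burachik and Díaz Millán [6] dispensed with monotonicity in this way in finite dimensions. Strodiot et al. [7] treated equilibrium problems in Hilbert spaces under weak continuity assumptions. Zheng [8] studied a double projection method in Banach spaces for quasimonotone operators that are uniformly continuous on bounded sets. These methods use exact operator values. For monotone problems, inexact projections are considered in [9] and inexactly selected cuts in [10].

For noisy values in finite dimensions, Iusem et al. [11, 12] proved almost sure convergence results for pseudomonotone Lipschitz or Hölder problems with finite variance of controlled growth. Lipschitz problems under Minty-type conditions are studied in [13], and the assumption of bounded variance is relaxed in [14]. High-probability bounds for monotone problems with heavy-tailed noise can be found in [15].

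**Remark 1.2.** Errors cause three difficulties in the setting of [3]. A single wrong half-space may remove every solution for good. An error may also send the iterates to a region where the noise is larger, and so cause further errors. Finally, in a general reflexive space the law of large numbers has no uniform rate, even for bounded noise.

This leads to the following question.

*Question. Does strong convergence survive, without (D1) and (D3)–(D5), when the values of a continuous operator are unreliable? How unreliable may they be?*

We give an answer for continuous operators on reflexive spaces, assuming either (D2) or that $A$ is quasimonotone and $C$ is bounded. Our method rechecks old operator values. When one of them is contradicted, it discards everything that was built on that value. We prove strong convergence whenever the inaccurate evaluations are locally finite (Theorem 4.1). Under (D1)–(D3) and (D5), the limit is the point $\Pi_{VI(C,A)^d}(q)$ of [3] (Corollary 4.1). We then treat corruptions of upper density below $1/2$ (Theorem 4.2) and, in separable spaces, independent unbiased noise with a locally bounded superlinear moment (Theorem 4.3).

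Section 2 collects the tools and Section 3 states the method. Section 4 proves the convergence theorems. Section 5 shows that the conditions on the errors are sharp, and Section 6 concludes.

## 2. PRELIMINARIES

The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Every reflexive space has an equivalent locally uniformly convex norm [16]. Such a norm is strictly convex and has the Kadec–Klee property.

Fix $q\in E$ and $q^*\in E^*$ with $\langle q,q^*\rangle=\|q\|^2=\|q^*\|^2$, and put
$$f(x)=\|x\|^2-2\langle x,q^*\rangle+\|q\|^2 .$$
Since $f(x)\ge(\|x\|-\|q\|)^2$, we have, for $R\ge0$,
$$f(x)\le R^2\ \Longrightarrow\ \|x-y\|\le R+\|q\|+\|y\|,\quad\forall y\in E. \tag{2.1}$$
If $E$ is reflexive and strictly convex, then $f$ has a unique minimizer $\Pi_D(q)$ on each nonempty closed convex set $D$. In a smooth space this is the usual generalized projection of $q$.

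The first lemma is standard in the theory of shrinking projections.

**Lemma 2.1.** *Let $E$ be reflexive and strictly convex, with the Kadec–Klee property. Let $D_1\supset D_2\supset\cdots$ be nonempty, bounded, closed and convex. Then $D=\bigcap_jD_j$ is nonempty and $\Pi_{D_j}(q)\to\Pi_D(q)$.*

*Proof.* Weak compactness gives $D\ne\emptyset$. Put $z_j=\Pi_{D_j}(q)$ and $z=\Pi_D(q)$, so that $f(z_j)\le f(z)$. Every weak cluster point of $\{z_j\}$ lies in $D$ and, by weak lower semicontinuity, minimizes $f$ there. Hence $z_j\rightharpoonup z$ and $f(z_j)\to f(z)$. It follows that $\|z_j\|\to\|z\|$, and so $z_j\to z$. ∎

**Lemma 2.2** (Knaster–Kuratowski–Mazurkiewicz; see [17]). *Let $y_1,\dots,y_m\in E$, and let $F_1,\dots,F_m\subset E$ be closed. If $\operatorname{conv}\{y_i:i\in I\}\subset\bigcup_{i\in I}F_i$ for every nonempty $I\subset\{1,\dots,m\}$, then $\bigcap_iF_i\ne\emptyset$.*

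The next two facts are known; see Aussel and Hadjisavvas [18] and also [5]. We include the short proofs.

**Lemma 2.3.**

(i) *Let $A$ be continuous and quasimonotone on $C$. Let $x$ be a convex combination of finitely many points $y_i\in C$, with $\langle x-y_i,Ay_i\rangle>0$ for each $i$. Then $x\in VI(C,A)$.*

(ii) *Let $A$ be defined, continuous and quasimonotone on $E$. If $z\in VI(C,A)$ and $Az\ne0$, then $z\in VI(C,A)^d$.*

*Proof.* (i) Let $u\in C$ and $w=x+s(u-x)$. For small $s>0$ and all $i$ we have $\langle w-y_i,Ay_i\rangle>0$, and hence $\langle w-y_i,Aw\rangle\ge0$. Taking the convex combination gives $\langle u-x,Aw\rangle\ge0$. Now let $s\to0$.

(ii) Choose $h$ with $\langle h,Az\rangle>0$. For $y\in C$ and $s>0$ we have $\langle y+sh-z,Az\rangle>0$, and hence $\langle y+sh-z,A(y+sh)\rangle\ge0$. Now let $s\to0$. ∎

**Lemma 2.4.**

(i) [19, Chapter 7] *If $\eta_1,\eta_2,\dots$ are i.i.d., centred and Bochner integrable in a separable Banach space, then $\mathbb E\|N^{-1}\sum_{i\le N}\eta_i\|\to0$.*

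(ii) (Efron–Stein; see [20, Section 3]) *If a measurable function of $m$ independent random variables changes by at most $c$ when any one variable is changed, then its variance is at most $mc^2/2$.*

## 3. MAIN RESULTS

The algorithm learns about $A$ only through *calls*. A call at $y\in C$ returns some element of $E^*$. Given tolerances $\varepsilon_n$, a call at $y$ made in iteration $n$ is *inaccurate* if its answer is at distance greater than $\varepsilon_n$ from $Ay$. The algorithm is not told which calls are inaccurate.

**Assumption A:**

- (A1) $E$ is reflexive and strictly convex, and has the Kadec–Klee property.
- (A2) $A:C\to E^*$ is norm-to-norm continuous.
- (A3) Either $VI(C,A)^d\ne\emptyset$, or $C$ is bounded and $A$ is quasimonotone on $C$.

**Assumption B:**

- (B1) $\varepsilon_n>0$ and $\varepsilon_n\to0$. The sequence $\{\nu_n\}$ of positive integers takes every value infinitely often, for example $1,1,2,1,2,3,\dots$.
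- (B2) Every point of $C$ has a norm neighbourhood in which only finitely many inaccurate calls are made.

A *record* is a triple $(y,b,r)\in C\times E^*\times(0,\infty)$. It is *correct* if $\|b-Ay\|\le r$. For a finite ordered list $L=((y_i,b_i,r_i))_{i=1}^m$ of length $|L|=m\ge0$ and a positive integer $R$, put
$$K_R(L)=\big\{x\in C:\ f(x)\le R^2,\ \ \langle x-y_i,b_i\rangle\le r_i(R+\|q\|+\|y_i\|)\ \text{ for all } i\big\}. \tag{3.1}$$
These sets are bounded, closed and convex. They increase with $R$, and their union is $C$. Let $R(L)$ be the least $R$ with $K_R(L)\ne\emptyset$.

If $C$ is bounded, fix a positive integer $\bar R$ with $f\le\bar R^2$ on $C$. Otherwise put $\bar R=\infty$. We call $L$ *terminal* if $R(L)>\bar R$.

We attach a point $x(L)\in C$ to every list. If $L$ is not terminal, let
$$x(L)=\Pi_{K_{R(L)}(L)}(q).$$
If $L$ is terminal, then the sets $F_i=\{x\in C:\langle x-y_i,b_i\rangle\le r_i(\bar R+\|q\|+\|y_i\|)\}$ have empty intersection. By Lemma 2.2 and (2.1), there are a nonempty index set $I$ and a point $x$ such that
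$$x\in\operatorname{conv}\{y_i:i\in I\},\qquad\langle x-y_i,b_i\rangle>r_i\|x-y_i\|,\quad\forall i\in I. \tag{3.2}$$
The inequalities are strict, so the weights can be taken rational. Let $x(L)$ be the first such point in a fixed enumeration of index sets and rational weights.

**Algorithm 3.1.**

**Step 0.** Let $L_1$ be the empty list, and let $t_1=1$. For $n=1,2,\dots$, put $x_n=x(L_n)$ and proceed as follows.

**Step 1.** If $L_n$ is nonempty, let $(y,b,r)$ be its record in position $j=\min\{\nu_n,|L_n|\}$. Make a call at $y$, with answer $c_n$. If
$$\|c_n-b\|>r+\varepsilon_n, \tag{3.3}$$
then *reject* this record: let $L_{n+1}$ consist of the first $j-1$ records of $L_n$, put $t_{n+1}=t_n/2$, and end the iteration.

**Step 2.** If $L_n$ is terminal, put $L_{n+1}=L_n$ and $t_{n+1}=t_n$, and end the iteration.

**Step 3.** Make a call at $x_n$, with answer $a_n$, and compute
$$v_n=\operatorname*{argmin}_{v\in C}\big\{\langle v-x_n,a_n\rangle+(1+\|a_n\|)\|v-x_n\|^2\big\},\qquad y_n=x_n+t_n(v_n-x_n).$$

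**Step 4.** Make a call at $y_n$, with answer $b_n$. Form $L_{n+1}$ by appending $(y_n,b_n,\varepsilon_n)$ to $L_n$.

**Step 5.** With $x_{n+1}=x(L_{n+1})$, put
$$t_{n+1}=\begin{cases}t_n/2,&\text{if }\|x_{n+1}-x_n\|+\varepsilon_n\le t_n^2,\\ t_n,&\text{otherwise.}\end{cases} \tag{3.4}$$

Under (A1), all steps are well defined whatever the answers are. Comparing $v_n$ with $v=x_n$ in Step 3 gives
$$\|v_n-x_n\|\le1,\qquad\|y_n-x_n\|\le t_n. \tag{3.5}$$

**Remark 3.1.**

- Every reflexive space satisfies (A1) after an equivalent renorming. This leaves (A2), (A3) and both solution sets unchanged, and it multiplies the tolerances by a constant.
- Condition (B2) holds if the error at $y$ in iteration $n$ is at most $\sigma(y)\gamma_n$, where $\sigma$ is an unknown locally bounded function and $\gamma_n=o(\varepsilon_n)$. No summability is required.
- Condition (B2) allows infinitely many errors of arbitrary size. If the evaluation points of a method have no norm cluster point, it even allows every answer to be wrong. The method itself must therefore force its evaluation points to accumulate.
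- Nested projections and cuts from (1.2) come from [4, 5]. Expanding radii are familiar in stochastic approximation [21]. Retreating after a contradictory answer is used in noisy search [22], and the proof of Lemma 4.3 resembles the finite-injury arguments of computability theory. The new point is that retreating and halving $t_n$ together give the compactness needed to use (B2).

## 4. CONVERGENCE ANALYSIS

Assumptions A and B are in force in Lemmas 4.1–4.3. A list is called *correct* if all its records are correct.

**Lemma 4.1.**

(i) *If $L$ is correct and $p\in VI(C,A)^d$, then $L$ is not terminal, $R(L)\le1+\sqrt{f(p)}$, and $f(x(L))\le f(p)$.*

(ii) *If $L$ is correct and terminal, then $x(L)\in VI(C,A)$.*

(iii) *Let $\Lambda_j$ consist of the first $j$ terms of an infinite sequence of correct records. If no $\Lambda_j$ is terminal, then $R(\Lambda_j)$ is eventually constant and $x(\Lambda_j)$ converges strongly.*

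*Proof.* (i) Let $R$ be a positive integer with $f(p)\le R^2$. For each record $(y,b,r)$ of $L$, (1.2) and (2.1) give
$$\langle p-y,b\rangle\le\langle p-y,Ay\rangle+r\|p-y\|\le r(R+\|q\|+\|y\|).$$
Thus $p\in K_R(L)$, which proves the first two claims. If $f(p)\le R(L)^2$, then $p\in K_{R(L)}(L)$, and so $f(x(L))\le f(p)$. Otherwise $f(x(L))\le R(L)^2<f(p)$.

(ii) By (i), $VI(C,A)^d$ is empty, so $A$ is quasimonotone on $C$ by (A3). Correctness and (3.2) give $\langle x(L)-y_i,Ay_i\rangle>0$ for $i\in I$. Lemma 2.3(i) now applies.

(iii) The integers $R(\Lambda_j)$ are nondecreasing. They are bounded by $\bar R$ if $C$ is bounded, and by (i) and (A3) otherwise. Hence they eventually equal some $R$. Apply Lemma 2.1 to the sets $K_R(\Lambda_j)$. ∎

From now on, records are distinguished by the iteration that created them. A record is *permanent* if it is never removed from the list. The following property is immediate from Steps 1 and 4.

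> (P) As long as the record created in iteration $k$ is in the list, the records preceding it are exactly those of $L_k$.

In particular, the predecessors of a permanent record are permanent. The permanent records therefore occupy an initial segment of the positions, which may be empty, finite or infinite. Let $\Lambda_j$ be the list of the first $j$ permanent records whenever there are at least $j$ of them, with $\Lambda_0$ empty. Let $\Gamma$ be the set of all the points $x(\Lambda_j)$.

**Lemma 4.2.** *Every permanent record is correct, and $\Gamma$ is relatively norm compact.*

*Proof.* By (B1), a permanent record $(y,b,r)$ is checked in infinitely many iterations $n$, and (3.3) fails each time. By (B2), all but finitely many of these calls at $y$ are accurate. Thus $\|b-Ay\|\le r+2\varepsilon_n$ for arbitrarily large $n$, and the record is correct.

If there are finitely many permanent records, then $\Gamma$ is finite. Otherwise, by (P), each $\Lambda_j$ was the current list in an iteration that reached Step 4, so it is not terminal. By Lemma 4.1(iii), $\Gamma$ is then the range of a convergent sequence. ∎

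**Lemma 4.3.** *Algorithm 3.1 makes only finitely many rejections.*

*Proof.* Suppose that there are infinitely many. Since $\{t_n\}$ is nonincreasing and is halved at each rejection, $t_n\to0$.

Call a rejection at position $j$ *low* if no later rejection occurs at a position smaller than $j$. Among the rejections after any given iteration, one with the smallest position is low. Hence there are infinitely many low rejections.

Consider a low rejection in iteration $n$ at position $j$. Let $(y_k,b_k,\varepsilon_k)$, with $k<n$, be the rejected record. The $j-1$ records preceding it are never removed, so they form $\Lambda_{j-1}$. By (P), $L_k=\Lambda_{j-1}$. Thus $x_k\in\Gamma$, and (3.5) gives
$$\operatorname{dist}(y_k,\Gamma)\le t_k. \tag{4.1}$$
Moreover, (3.3) reads $\|c_n-b_k\|>\varepsilon_k+\varepsilon_n$. So at least one of the two calls at $y_k$, made in iterations $k$ and $n$, is inaccurate.

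A record is rejected at most once, so we obtain infinitely many such indices $k$. By (4.1), Lemma 4.2 and $t_k\to0$, a subsequence of the corresponding points $y_k$ converges strongly to some $w\in C$. Every neighbourhood of $w$ then receives inaccurate calls in arbitrarily late iterations. This contradicts (B2). ∎

We can now prove the main theorem.

**Theorem 4.1.** *Under Assumptions A and B, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to a point $z\in VI(C,A)$. Moreover,*
$$f(z)\le f(p),\quad\forall p\in VI(C,A)^d. \tag{4.2}$$

*Proof.* By Lemma 4.3, there is $n_0$ such that no rejection occurs in any iteration $n\ge n_0$. For these $n$, all records of $L_n$ are permanent, so $L_n$ is correct by Lemma 4.2. Once convergence is proved, (4.2) follows from Lemma 4.1(i).

**CASE 1:** Some $L_n$ with $n\ge n_0$ is terminal. Then the list never changes again. The sequence is eventually constant, and its value is a solution by Lemma 4.1(ii).

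**CASE 2:** No $L_n$ with $n\ge n_0$ is terminal. Then every iteration $n\ge n_0$ appends a record. By Lemma 4.1(iii), $\{R(L_n)\}$ is bounded and $x_n\to z$ for some $z\in C$.

In particular, $\|x_{n+1}-x_n\|+\varepsilon_n\to0$, so by (3.4) the sequence $\{t_n\}$ cannot be eventually constant. Hence the set
$$\mathcal N=\{n\ge n_0:\|x_{n+1}-x_n\|+\varepsilon_n\le t_n^2\}$$
is infinite, and $t_n\to0$. By (3.5), $y_n\to z$. Condition (B2) at $z$ and the continuity of $A$ now give
$$a_n\to Az,\qquad b_n\to Az. \tag{4.3}$$

The point $x_{n+1}$ satisfies the constraint in (3.1) that belongs to the newest record. Hence there is a constant $M$ with $\langle x_{n+1}-y_n,b_n\rangle\le M\varepsilon_n$ for all $n\ge n_0$. For $n\in\mathcal N$ this gives
$$t_n\langle v_n-x_n,b_n\rangle\ge\langle x_{n+1}-x_n,b_n\rangle-M\varepsilon_n\ge-(\|b_n\|+M)t_n^2 .$$
Dividing by $t_n$ and using (3.5) and (4.3), we obtain
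$$\liminf_{n\to\infty,\ n\in\mathcal N}\langle v_n-x_n,a_n\rangle\ge0 .$$
For every $u\in C$, the definition of $v_n$ gives
$$\langle u-x_n,a_n\rangle+(1+\|a_n\|)\|u-x_n\|^2\ge\langle v_n-x_n,a_n\rangle .$$
Passing to the limit along $\mathcal N$ yields
$$\langle u-z,Az\rangle+(1+\|Az\|)\|u-z\|^2\ge0 .$$
Take $u=z+s(y-z)$ with $y\in C$, divide by $s$, and let $s\downarrow0$. This gives $\langle y-z,Az\rangle\ge0$, so $z\in VI(C,A)$. ∎

**Corollary 4.1.** *Assume (A1) and Assumption B. Let $A:E\to E^*$ be continuous and quasimonotone, with $VI(C,A)^d\neq\emptyset$. Then $x_n\to z\in VI(C,A)$, where $Az=0$ or $z=\Pi_{VI(C,A)^d}(q)$. In particular, $x_n\to\Pi_{VI(C,A)^d}(q)$ if $A$ has no zero in $C$.*

*Proof.* If $Az\ne0$, then $z\in VI(C,A)^d$ by Lemma 2.3(ii). By (4.2), $z$ minimizes $f$ on this set. ∎

**Remark 4.1.** In [3, Theorem 4.2], the same limit is asserted for Algorithm 1.1 without quasimonotonicity, under weak continuity conditions. That identification fails in general. Take $E=\mathbb R^2$, $C=[-1,1]\times\{0\}$ and $A(u,w)=(|u|,1)$. Let $q_n=0$, $\theta_n=0$, $\lambda_n\le1/2$ and $x_1=(1/2,0)$. Then $x_{n+1}=(1-\alpha_n)(1-\lambda_n+\lambda_n^2)x_n$ has a positive first coordinate for every $n$, whereas $VI(C,A)^d=\{(-1,0)\}$. Without monotonicity, we claim only (4.2) about the location of the limit.

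Next, we allow a fixed proportion of the operator values to be false. Number the individual evaluations $i=1,2,\dots$, and let $\delta_i>0$ be a given nonincreasing sequence tending to zero. Evaluation $i$ is *corrupted* if its error exceeds $\delta_i$.

**Procedure 4.1.** Suppose that the $k$th call of Algorithm 3.1 is made at $y$ in iteration $n$. Evaluate $k!$ times at $y$. Return the first of these values that lies within $2\delta_n$ of more than half of them. If there is none, return $0$.

**Theorem 4.2.** *Let Assumption A hold, and run Algorithm 3.1 with Procedure 4.1, with $\varepsilon_n=3\delta_n$, and with $\{\nu_n\}$ as in (B1). Suppose that every point of $C$ has a neighbourhood $W$ such that*
$$\limsup_{m\to\infty}\frac1m\,\#\{i\le m:\text{ evaluation } i \text{ is made in } W \text{ and is corrupted}\}<\frac12 . \tag{4.4}$$
*Then the conclusions of Theorem 4.1 hold. In particular, they hold if the set of all corrupted evaluations has upper density less than $1/2$.*

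*Proof.* Fix such a set $W$, and note that $(1!+\dots+k!)/k!\to1$. By (4.4), if $k$ is large and the $k$th call is made at $y\in W$, then more than half of its evaluations are uncorrupted.

Every iteration makes at least one call, so the indices of these evaluations satisfy $i\ge k\ge n$. The uncorrupted values are therefore within $\delta_n$ of $Ay$, and each of them passes the test in Procedure 4.1. Any value that passes the test is within $2\delta_n$ of an uncorrupted value, because two majorities intersect. The returned value is thus within $3\delta_n$ of $Ay$. Hence (B2) holds, and Theorem 4.1 applies. ∎

We turn to random errors. Let $E$ be separable and reflexive, so that $E^*$ is separable. An *unbiased oracle* for $A$ is a Borel probability kernel $(\mu_y)_{y\in C}$ on $E^*$ such that $\mu_y$ has Bochner mean $Ay$. A sample requested at $y$ has law $\mu_y$ conditionally on the past.

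Fix a nondecreasing unbounded function $\psi:[0,\infty)\to[1,\infty)$, and put
$$\sigma(y)=\int\|\xi-Ay\|\,\psi(\|\xi-Ay\|)\,d\mu_y(\xi),\qquad\kappa(N)=\max\Big\{N^{-1/4},\frac1{\psi(N^{1/4})}\Big\}.$$
The following procedure uses $\psi$ but not $\sigma$. It estimates its own error by symmetrization, a device known from statistical learning [23].

**Procedure 4.2.** To answer a call at $y$ in iteration $n$, do the following for $k=1,2,\dots$. Let $N$ be the least positive integer with $\kappa(N)\le\varepsilon_n/(nk)^2$. Draw two fresh batches of $N$ samples at $y$, with averages $\bar\xi$ and $\bar\xi'$. If $\|\bar\xi-\bar\xi'\|\le\varepsilon_n/2$, stop and return $\bar\xi$.

**Lemma 4.4.** *If $\sigma(y)<\infty$, then Procedure 4.2 stops almost surely, and its answer is inaccurate with probability at most $20(1+\sigma(y))/n^2$.*

*Proof.* Write $\sigma=\sigma(y)$. Consider one round with batch size $N$, and let $\eta_i,\eta_i'$ be the samples minus $Ay$. Put
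$$U=\Big\|\frac1N\sum_{i\le N}\eta_i\Big\|,\qquad V=\Big\|\frac1N\sum_{i\le N}(\eta_i-\eta_i')\Big\|.$$
As $k\to\infty$ we have $N\to\infty$, and $\mathbb EV\to0$ by Lemma 2.4(i). So the probability that round $k$ fails its test tends to zero, and the procedure stops almost surely.

Let $\tau=N^{1/4}$. Define $\tilde U$ and $\tilde V$ like $U$ and $V$, but replace by $0$ each $\eta_i$ or $\eta_i'$ whose norm exceeds $\tau$. Then
$$\mathbb E|U-\tilde U|\le\frac{\sigma}{\psi(\tau)},\qquad\mathbb E|V-\tilde V|\le\frac{2\sigma}{\psi(\tau)} .$$
Changing one sample changes $\tilde U$ and $\tilde V$ by at most $2\tau/N$. By Lemma 2.4(ii), both variances are at most $4\tau^2/N=4N^{-1/2}$. Consequently,
$$\mathbb E|U-\mathbb EU|+\mathbb E|V-\mathbb EV|\le\frac{6\sigma}{\psi(\tau)}+4N^{-1/4}\le6(1+\sigma)\kappa(N).$$
Jensen's inequality, applied to the second batch, gives $\mathbb EU\le\mathbb EV$. Hence
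$$\mathbb E(U-V)_+\le6(1+\sigma)\kappa(N).$$

An inaccurate answer in round $k$ requires $U>\varepsilon_n$ and $V\le\varepsilon_n/2$. By Markov's inequality, this has probability at most $12(1+\sigma)/(nk)^2$. Summing over $k$ and using $2\pi^2<20$ completes the proof. ∎

**Theorem 4.3.** *Let Assumption A and (B1) hold, and let $E$ be separable. Let the oracle be unbiased, with $\sigma$ locally bounded on $C$. If the calls of Algorithm 3.1 are answered by Procedure 4.2, then, almost surely, $\{x_n\}$ converges strongly to a point of $VI(C,A)$ satisfying (4.2). If, in addition, $A$ satisfies the hypotheses of Corollary 4.1 and has no zero in $C$, then the limit is almost surely $\Pi_{VI(C,A)^d}(q)$.*

*Proof.* We first check measurability, using the fact that a map between standard Borel spaces with Borel graph is Borel [24, Theorem 14.12]. For fixed $R$ and fixed list length, the function $L\mapsto\inf_{K_R(L)}f\in[0,\infty]$ is lower semicontinuous, by weak compactness. Hence $R(L)$ is Borel, and $L\mapsto x(L)$ has Borel graph on the nonterminal lists. On terminal lists it is Borel by construction. The optimal value in Step 3 is upper semicontinuous in $(x_n,a_n)$, so its unique minimizer also has Borel graph. Thus all quantities in the algorithm are random variables.

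Conditionally on the history before a call at $y$, the samples used in that call are i.i.d. with law $\mu_y$. By Lemma 4.4, almost surely every call is completed.

Fix an integer $M$. Iteration $n$ makes at most three calls. So the probability that it makes an inaccurate call in the set $\{\sigma\le M\}$ is at most $60(1+M)/n^2$. By the Borel–Cantelli lemma, almost surely, for every $M$ only finitely many inaccurate calls are made in $\{\sigma\le M\}$.

Each point of $C$ has a relative neighbourhood contained in one of these sets. Hence (B2) holds almost surely, and Theorem 4.1 and Corollary 4.1 apply to almost every run. ∎

**Remark 4.2.** The results compare with earlier work as follows.

- Corollary 4.1 gives the conclusion of [3, Theorem 4.1] for a different algorithm. It replaces (D1) by (A1) and uniform continuity by continuity, removes (D4), and permits the errors in (B2). Given (D2), quasimonotonicity and (D5) serve only to identify the limit.
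- Unlike the methods of [5–8], Algorithm 3.1 needs neither exact operator values nor a linesearch.
- Compared with the almost sure results of [11–13], Theorem 4.3 needs no finite dimension, modulus of continuity, finite variance or growth bound on the noise. The single choice $\psi(t)=\log(e+t)$ covers every unbiased oracle with a locally bounded moment of some unknown order $p>1$.
- The price is computational. The subproblem defining $x(L)$ has a growing number of linear constraints, the batches are large, and no rate of convergence is asserted.

## 5. EXAMPLES

The examples in this section show that the conditions on the errors cannot be weakened in the natural ways, whichever algorithm is used. A *method* chooses its output $x_n$ and its next evaluation point as Borel functions of the first $n$ values received and of an independent random seed.

**Example 5.1** (Density $1/2$ cannot be allowed). Let $C=[-1,1]$, and let evaluation $i$ return $(-1)^i$. For each of the operators $A\equiv1$ and $A\equiv-1$, the corrupted evaluations have density $1/2$. The unique solutions are $-1$ and $1$, respectively. A method receives the same data in both cases, so it fails in at least one of them.

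For the next two examples, let $C=[-1,1]^2$ in the Euclidean plane. Call a method *consistent* if it converges almost surely to a solution for every monotone Lipschitz operator on $C$ and every unbiased oracle with uniformly bounded noise. Such methods exist by Theorem 4.3. Fix any consistent method.

In each example we construct unbiased oracles $\mu^k$ with uniformly bounded noise. They belong to monotone Lipschitz operators all of whose solutions have second coordinate $(-1)^k$. By consistency, we can choose $n_k>n_{k-1}$, with $n_0=0$, such that the event
$$G_k=\{(-1)^k\,x_{n_k}^{(2)}>1/2\}$$
has probability at least $1-2^{-k}$ under $\mu^k$. Here $x^{(2)}$ denotes the second coordinate. We then construct one oracle $\mu$ with the following property.

> (Q) For each $k$, the runs under $\mu$ and $\mu^k$ can be coupled so that they agree through the first $n_k$ samples with probability at least $1-2^{1-k}$.

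Under $\mu$, the event $G_k$ then has probability at least $1-3\cdot2^{-k}$. By the Borel–Cantelli lemma, $G_k$ almost surely occurs for all large $k$. Hence the method diverges almost surely under $\mu$.

**Example 5.2** (A first moment is not enough). *Every consistent method diverges almost surely for some constant operator and some unbiased oracle whose law is integrable and does not depend on $y$.*

The construction uses rare large values, as in the impossibility results for testing a mean in [25, 26]. Write $[s]$ for the point mass at $s$. Put $m_k=-(-1)^k2^{-k}$ and $Q_1=[m_1]$.

Given a finitely supported law $Q_k$ with mean $m_k$, let $\mu^k$ return $(0,\xi)$ with $\xi\sim Q_k$. Its operator is the constant $(0,m_k)$, whose solutions have second coordinate $(-1)^k$. Choose $n_k$ as above, put $\gamma_k=2^{-k}/n_k$, and define
$$Q_{k+1}=(1-\gamma_k)Q_k+\gamma_k[s_k],\qquad\gamma_ks_k=m_{k+1}-(1-\gamma_k)m_k .$$
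Then $Q_{k+1}$ has mean $m_{k+1}$, and $\gamma_k|s_k|\le2^{1-k}$.

The laws $Q_k$ converge in total variation to a law $Q$, and
$$d_{TV}(Q,Q_k)\le\sum_{j\ge k}\gamma_j\le\frac{2^{1-k}}{n_k}.$$
Since $Q\le[m_1]+\sum_k\gamma_k[s_k]$, the law $Q$ is integrable. The oracle $\mu$ that returns $(0,\xi)$ with $\xi\sim Q$ is unbiased for a constant operator and satisfies (Q). Thus the unbounded function $\psi$ in Theorem 4.3 cannot be replaced by $\psi\equiv1$.

**Example 5.3** (Pointwise bounds are not enough). *Every consistent method diverges almost surely for some monotone Lipschitz operator and some unbiased oracle that takes at most two values at each point.*

Write $y=(u,w)$. Let $I_0=(-1,1)$ and $g_1(u)=2u$, and put $\mu_y=[(2u,0)]$ for $u=\pm1$. At the start of stage $k$, we have an open interval $I_{k-1}\subset I_0$ and a function $g_k$ on $[-1,1]$ such that:

- the function $g_k(u)-2u$ has Lipschitz constant at most $1-2^{1-k}$;
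- $g_k$ has a zero $\tau_k\in I_{k-1}$;
- for $u\notin I_{k-1}$, the law $\mu_y$ is already defined and has mean $(g_k(u),0)$, and these laws have uniformly bounded supports.

Put $d_k(u)=\operatorname{dist}(u,\mathbb R\setminus I_{k-1})$ and
$$A_k(u,w)=\Big(g_k(u),\ \tfrac14d_k(u)^2\big(w-(-1)^k\big)\Big).$$
This operator is Lipschitz on $C$. To see that it is monotone, take $y=(u,w)$ and $y'=(u',w')$, and let $h=(d_k(u)+d_k(u'))/2$. The difference quotients of $g_k$ are at least $1$. We also have
$$\tfrac12\big(d_k(u)^2+d_k(u')^2\big)\ge h^2,\qquad|d_k(u)^2-d_k(u')^2|\le2h|u-u'|,\qquad\big|\tfrac12(w+w')-(-1)^k\big|\le2 .$$
It follows that
$$\langle y-y',A_ky-A_ky'\rangle\ge|u-u'|^2+\tfrac14h^2|w-w'|^2-h|u-u'||w-w'|\ge0 .$$
Since $g_k$ is strictly increasing and $d_k(\tau_k)>0$, the only solution for $A_k$ is $(\tau_k,(-1)^k)$.

Let $\mu^k_y=\mu_y$ for $u\notin I_{k-1}$, and let $\mu^k_y=[A_ky]$ otherwise. This oracle is unbiased for $A_k$ and has uniformly bounded noise. Choose $n_k$ as above, and put $\gamma_k=2^{-k}/n_k$.

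For $c\in(0,2^{-k})$, the function $g_k+cd_k$ is strictly increasing and agrees with $g_k$ at the endpoints of $I_{k-1}$. It therefore has exactly one zero, which lies in $I_{k-1}$. Different values of $c$ give different zeros.

Under $\mu^k$, the laws of the first coordinates of the first $n_k$ evaluation points have only countably many atoms. Choose $c$ so that the zero $\tau_{k+1}$ of $g_{k+1}=g_k+cd_k$ is none of these atoms. Then choose an open interval $I_k$ with $\tau_{k+1}\in I_k\subset I_{k-1}$ so short that, under $\mu^k$, the first $n_k$ evaluation points all avoid $I_k\times[-1,1]$ with probability at least $1-2^{-k}$. For $u\in I_{k-1}\setminus I_k$, define
$$\mu_y=(1-\gamma_k)[A_ky]+\gamma_k\Big[A_ky+\gamma_k^{-1}\big((g_{k+1}(u),0)-A_ky\big)\Big].$$
This law has mean $(g_{k+1}(u),0)$, and $g_{k+1}=g_k$ outside $I_{k-1}$. So the three conditions above hold at stage $k+1$.

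The functions $g_k$ converge uniformly to a function $g$ with difference quotients in $[1,3]$, and $g=g_{k+1}$ outside $I_k$. Put $A(u,w)=(g(u),0)$, and let $\mu_y=[Ay]$ for $u\in\bigcap_kI_k$. Then $A$ is monotone and Lipschitz, and $\mu$ is an unbiased oracle for $A$ with at most two values at each point.

The runs under $\mu$ and $\mu^k$ can be kept equal until one of two events occurs. The first is an evaluation with $u\in I_k$. The second is that the value of weight $\gamma_k$ is drawn at a point with $u\in I_{k-1}\setminus I_k$. Within the first $n_k$ samples, each event ends the agreement with probability at most $2^{-k}$. Hence (Q) holds. Thus local boundedness of $\sigma$ in Theorem 4.3 cannot be replaced by finiteness at every point, however fast $\psi$ grows.

**Remark 5.1.** Examples 5.2 and 5.3 concern convergence of the whole sequence; they do not exclude that the distance to the solution set tends to zero. They also show that (B2) is sharp in two respects, already for monotone Lipschitz problems on the square.

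- No method always converges to a solution under the sole condition that the errors tend to zero. Otherwise, answer its $n$th call by the average of $2^n$ fresh samples. The resulting method is consistent. By the strong law of large numbers, it also converges for every oracle of the kind in Example 5.2, which is a contradiction.
- No method always converges to a solution if the neighbourhood in (B2) is replaced by the point itself. Otherwise, answer its calls by Procedure 4.2. By the proof of Theorem 4.3, the resulting method converges almost surely whenever $\sigma$ is finite everywhere. This contradicts Example 5.3.

## 6. CONCLUSION

We proved strong convergence for continuous variational inequalities in reflexive Banach spaces when the inaccurate operator values are locally finite. The problem must have a dual solution, or be quasimonotone on a bounded set. With repeated evaluations, the result covers corruptions of upper density below $1/2$. In separable spaces it covers independent unbiased noise for which a prescribed superlinear moment is locally bounded. The density bound cannot be raised, and neither the superlinearity nor the local boundedness can be dropped. We do not know whether a method that stores a bounded number of half-spaces can tolerate the same errors.
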